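# Precision and Recall for Rare Relations and the Role of Large Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Juba and Le showed that precision and recall $1-\epsilon$, at base positive rate $\mu$ and VC-dimension $d$, cost $\Theta(M)$ independent examples, where $M=d/(\mu\epsilon)$. Many imbalanced tasks classify pairs, and their training data is a *panel*: all pairs formed from $n$ independent entities of each of two sorts. We ask how large $n$ must be, with noise-free labels and constant confidence, when no entity is positive with more than a $\rho$ fraction of its possible partners.

For $\rho\ge 8\mu$ and small $\epsilon$, we determine the worst-case answer up to a universal constant. It is $\sqrt M+\rho M$, except in a transitional range where an extra factor of up to $\sqrt{\log(1/\epsilon)}$ is needed. For evenly spread positives, the overhead of imbalance therefore falls from $1/\mu$ to $1/\sqrt\mu$ entities, although the number of labels does not fall.

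This saving can require a large model. We give a class, with members described by $O(d\log(1/\mu))$ bits, for which the following holds when $\rho M\le n\le M/20000$. All proper learners and all majority votes fail, and a successful $s$-bit classifier must satisfy $n(s+d\log(1/\mu))=\Omega(dM)$. Once $n$ exceeds its minimum by logarithmic factors, this trade-off is tight up to logarithmic factors.

## 1 Introduction

How much data does it take to recognize a rare event? Juba and Le (2019) observed that high precision and recall amount to an error rate that is small relative to the base positive rate $\mu$. With the known bounds for accuracy (Ehrenfeucht et al., 1989; Hanneke, 2016), this gives a sample complexity of order
$$M=\frac{d}{\mu\epsilon}$$
for precision and recall $1-\epsilon$ at constant confidence. They drew two lessons. The factor $1/\mu$ cannot be avoided, and once enough data is available, standard methods need no correction for imbalance. Later bounds for independent examples are likewise governed by the expected number of positives (Aghbalou, Portier, and Sabourin, 2023).

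The domain of their experiment suggests a different sampling model. Binding is a property of a *pair*, a compound and a protein, and $n$ compounds with $n$ proteins supply $n^2$ dependent examples. Such data has been studied in ranking (Clémençon, Lugosi, and Vayatis, 2008), link prediction (London, Huang, and Getoor, 2013; Papa, Bellet, and Clémençon, 2016), learning from networked examples (Wang, Guo, and Ramon, 2017), and high-arity PAC learning (Coregliano and Malliaris, 2024). The distribution-free error bounds in these works decrease no faster than $1/n$. This is unavoidable in general, since the label may depend on just one member of the pair. To our knowledge, the best guarantee previously available for precision and recall is thus $n=O(M)$.

We show that rare relations can be much cheaper if their positives are spread out. Suppose the labels are noise-free and each entity is positive with at most a $\rho$ fraction of its partners. For $\rho\ge8\mu$ and $\epsilon\le1/200$, the number of entities needed for the worst class of VC-dimension $d$ is
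$$\Theta\left(\sqrt{M\left(1+z+\frac{L}{\ln(e+L/z)}\right)}\right),\qquad z=\rho^2M,\quad L=\ln\frac1\epsilon .$$
For example, if $\rho=8\mu$ and $\mu\le\epsilon^2/d$, this is $\Theta(\sqrt M)$. The $n^2$ dependent pairs are then worth as much as $n^2$ independent ones, up to a constant factor. For evenly spread relations on $r$-tuples, with $r$, $d$ and $\epsilon$ fixed, the number is $\Theta(\mu^{-1/r})$.

Our second result is that standard methods can miss this saving entirely. We construct a class, modeled on record linkage, for which proper learners and majority votes need $\Omega(M)$ entities, even when $\rho=8\mu$ and $\mu$ is small. A learner for this class can use fewer entities only by producing a proportionally larger classifier. At $n=\Theta(\sqrt M)$ it must keep $\Omega(d)$ bits per training entity, although the target has only $O(d\log(1/\mu))$ bits. Conversely, for any VC class, a consistent hypothesis together with a store of unlabeled entities attains the corresponding trade-off up to logarithmic factors.

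Feldman (2020) and Brown et al. (2021) showed that learning from independent examples can force memorization. The cause in our example is different. With independent pairs, any consistent member of our class succeeds from $O(M\log(1/\mu))$ examples, which is nearly optimal.

The upper bound uses a block form of the one-inclusion algorithm of Haussler, Littlestone, and Warmuth (1994). This tool is known: Li (2026) proves a more general result for chains of thought, and the proof we include uses the polynomial argument of Smolensky (1997) and the basis counting of Pabbaraju (2026). Post-processing predicted links by a matching is also an old practice (Jaro, 1989). We combine the two by confining the learner's errors to a few entities and then using a matching to limit the damage each can do. The size lower bound adapts the reasoning behind space bounds for approximate membership (Carter et al., 1978).

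Section 2 describes two motivating tasks. Section 3 gives the sample complexity bounds, and Section 4 gives the example. Sections 5 and 6 discuss consequences and open problems.

## 2 The Importance of Counting Entities

### 2.1 Screening Data Comes in Panels

Synthesizing a compound or purifying a protein can cost far more than testing one against the other. The number of entities is then a resource distinct from the number of labels. The classifier should work on a new compound and a new protein, so completing the observed table is not enough. Our assumption on the positives says that no compound binds to a large fraction of proteins, and vice versa.

### 2.2 Record Linkage and the Need for Large Models

Two records with the same unusual name probably describe the same person. Two records with the same common name probably do not. A query for a particular common name may be absent from the training data, and yet it raises many false alarms whenever it occurs. An unseen kind of query with probability about $1/n$ can contribute an error rate near $1/n$, which ruins precision if $n\ll1/\mu$.

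The training labels do not expose this mistake. It can still be detected at prediction time, by checking the query against stored records and seeing that it matches too many. We will show that such a check suffices for every VC class, and that its storage cost is sometimes unavoidable.

## 3 Spread-Out Relations Need Few Entities

### 3.1 Relating Error Rates to Degrees

Let $X=X_1\times\dots\times X_r$, with $r\ge2$. The members of $X_i$ are the *entities of sort $i$*. Let $D=D_1\times\dots\times D_r$ be an unknown product distribution, and let the target $c$ belong to a class $\mathcal C$ of VC-dimension at most $d$ on $X$, where $d\ge1$. We make the usual measurability assumptions. Our lower bounds use finite classes.

A *grid of side $n$* consists of $n$ independent draws from each $D_i$. Its *cells* are the index tuples in $[n]^r$, each of which names a point of $X$. A *slice* is the set of cells with a given index in a given sort. For $r=2$, the slices are the rows and columns. A *panel* is a grid with every cell labeled by $c$.

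For a classifier $h$, let $FP(h)$ and $FN(h)$ be the probabilities under $D$ of a false positive and a false negative, and let $\mathrm{err}(h)$ be their sum. Write $\mu_0=\Pr_D[c=1]$. Throughout,
$$0<\epsilon\le 1/200,\qquad M=d/(\mu\epsilon),\qquad L=\ln(1/\epsilon).$$
We use Theorem 1 of Juba and Le in the following form, which is immediate from the definitions:
$$\mathrm{err}(h)\le\epsilon\mu_0\ \Longrightarrow\ \text{precision, recall}\ge1-\epsilon\ \Longrightarrow\ FN(h)\le\epsilon\mu_0,\ \ FP(h)\le2\epsilon\mu_0. \tag{1}$$

**Definition 1** *Let $\rho=(\rho_1,\dots,\rho_{r-1})$, and put $\rho_r=1$. The pair $(D,c)$ is* $\rho$-spread *if $\Pr[c(x)=1\mid x_I]\le\rho_{|I|}$ almost surely for each nonempty $I\subseteq[r]$. It is a* $(\mu,\rho)$-instance *if also $\mu_0\ge\mu$.*

*A learner* succeeds *if, with probability at least $9/10$, its output has precision and recall at least $1-\epsilon$. Let $n^*$ be the least $n$ such that every class of VC-dimension at most $d$ has a learner that succeeds on all $(\mu,\rho)$-instances from a panel of side $n$.*

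Learners may be randomized and may know the parameters. For $r=2$, $\rho$ is a single number. We begin with the block form of the one-inclusion bound.

**Lemma 2** *Let a finite set $Z$ be partitioned into blocks, and let $W\subseteq\{0,1\}^Z$ have VC-dimension at most $d$. There is a rule that guesses the labels of any block from the labels of all other blocks and that, for each $w\in W$, is wrong on at most $d$ blocks.*

**Proof:** Fix $U\subseteq W$. On any $d+1$ coordinates, some pattern is missing from $U$. The indicator polynomial of that pattern vanishes on $U$, so the product of these coordinates equals a polynomial of lower degree on $U$. Hence $\mathbb R^U$ has a basis of $|U|$ monomials of degree at most $d$.

Let $U_{-b}$ be the projection of $U$ that deletes block $b$. At most $|U_{-b}|$ basis monomials avoid $b$, since they are independent functions on $U_{-b}$. Each basis monomial meets at most $d$ blocks. Therefore
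$$\sum_b\big(|U|-|U_{-b}|\big)\le d|U|. \tag{2}$$

Build a flow network with a node for each $w\in W$ and a node for each fiber $F$ of each projection $W\to W_{-b}$. Join the source to $F$ with capacity $|F|-1$, join $F$ to each of its members with capacity $1$, and join each $w$ to the sink with capacity $d$. A cut whose source side meets $W$ in $U$ has capacity at least
$$d|U|+\sum_F\min\{|F|-1,|F\setminus U|\}=d|U|+\sum_F(|F|-1)-\sum_b\big(|U|-|U_{-b}|\big).$$
By (2), some integral flow saturates all arcs leaving the source. Exactly one member of each fiber receives no flow from that fiber, and the rule guesses this member. Each wrong guess for $w$ sends it a unit of flow, so there are at most $d$. On inputs inconsistent with $W$, the rule guesses arbitrarily. ■

The next lemma controls the shape of the error set as well as its size.

**Lemma 3** *From a panel of side $n$, a learner can produce a classifier $f$ with the following property. There are random sets $B_I\subseteq\prod_{i\in I}X_i$, for nonempty $I\subseteq[r]$, such that*
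$$\mathbb E\Pr_{x\sim D}[x_I\in B_I]\le \frac d{(n+1)^{|I|}},$$
*and $f(x)=c(x)$ whenever $x_I\notin B_I$ for every $I$.*

**Proof:** The learner draws $\pi\in[n+1]^r$ uniformly. Given $x$ and $I$, form an array $\Gamma_I$ from the training grid by inserting $x_i$ at position $\pi_i$ for each $i\in I$. Group its cells into $(n+1)^{|I|}$ blocks according to their indices in the sorts $I$. Take the rule of Lemma 2 for the labelings of $\Gamma_I$ by $\mathcal C$, chosen without reference to $\pi$.

Let $F_I$ be the block indexed by $\pi_I$. Its cells use the inserted entity in every sort of $I$. Each other cell of $\Gamma_I$ belongs to some $F_J$ with $J\subsetneq I$, where $F_\emptyset$ is the training panel. We can therefore guess the labels of the blocks $F_I$ in order of increasing $|I|$, feeding earlier guesses to later rules. The last block, $F_{[r]}$, is the single cell $x$, and its guess is $f(x)$.

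Let $B_I$ contain those $x_I$ for which the guess for $F_I$ would be wrong if the rule were fed the *true* labels. If no $x_I$ lies in $B_I$, all guesses are correct by induction. For $x\sim D$, the array $\Gamma_I$ is independent of $\pi$. So $F_I$ is a uniformly random block, and Lemma 2 gives the probability bound. ■

The error rate of $f$ may still be of order $d/n$. We reduce it by an operation that we call *$(k,\Delta)$-thinning*, where $k,\Delta\ge1$ are integers. Store $k-1$ fresh unlabeled entities of each sort and a uniform $\sigma\in[k]^r$. To classify $x$:

1. Insert each $x_i$ at position $\sigma_i$, obtaining a grid of side $k$.
2. Let $G$ be the set of cells on which $f=1$.
3. By a fixed rule that sees only $G$, choose a largest $T\subseteq G$ with at most $\Delta$ cells in each slice.
4. Predict $1$ exactly when $\sigma\in T$.

For $r=2$, step 3 is a maximum flow computation.

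Consider a fixed cell in a grid of side $k$. Let $\tau(k,\Delta)$ be the probability, given that $c=1$ on this cell, that some slice through it has more than $\Delta$ cells with $c=1$.

**Lemma 4** *Let $f$ be a random classifier, and let $K$ be the least number of slices that cover its errors on an independent grid of side $k$. Its $(k,\Delta)$-thinning $h$ satisfies*
$$\mathbb E\,FP(h)\le\frac{\Delta\,\mathbb EK}{k^r},\qquad \mathbb E\,FN(h)\le\mu_0\,\tau(k,\Delta)+\frac{2\Delta\,\mathbb EK}{k^r}.$$

**Proof:** Let $P$ be the set of truly positive cells. Let $P'\subseteq P$ contain those that lie in no slice with more than $\Delta$ positives. Both $T\setminus P$ and $P'\setminus G$ consist of errors of $f$, and both have at most $\Delta$ cells per slice. So each has size at most $\Delta K$.

The set $P'\cap G$ is a candidate in step 3. Hence $|T|\ge|P'|-\Delta K$ and $|T\cap P|\ge|P'|-2\Delta K$.

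For $x\sim D$, the position $\sigma$ is independent of the grid and of $f$. Thus $\mathbb E\,FP(h)=\mathbb E|T\setminus P|/k^r$ and $\mathbb E\,FN(h)=\mathbb E|P\setminus T|/k^r$. Finally, $\mathbb E|P\setminus P'|=k^r\mu_0\tau(k,\Delta)$. ■

**Theorem 5** *For every $\Delta\ge1$, there is a learner that uses a panel of side $n$ and $n$ further unlabeled entities of each sort and that, for every product distribution and every $c\in\mathcal C$, achieves*
$$\mathbb E\,FP\le\frac{(2^r-1)d\Delta}{(n+1)^r},\qquad \mathbb E\,FN\le\mu_0\,\tau(n+1,\Delta)+\frac{2(2^r-1)d\Delta}{(n+1)^r}.$$

**Proof:** Thin the classifier of Lemma 3 with $k=n+1$. For each $I$, a fresh grid has $(n+1)^{|I|}$ index tuples in the sorts $I$, and in expectation at most $d$ of them name a point of $B_I$. One slice covers all cells extending such a tuple. So $\mathbb EK\le(2^r-1)d$, and Lemma 4 applies. ■

Theorem 5 does not assume that the target is spread. The effect of entities with many positives appears only in $\tau$.

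### 3.2 Sample Complexity Bounds for Panels

Assume that $\mu\le1/2$ and $\mu\le\rho_1\le\dots\le\rho_r=1$. Define
$$n_0=\max_{1\le j\le r}(\rho_jM)^{1/j},$$
and for $r=2$ also define
$$z=\rho^2M,\qquad\Phi=1+z+\frac L{\ln(e+L/z)}.$$

**Corollary 6 (Upper bound)** *(a) For every $r$, $n^*=O_r(L^{r-1}n_0)$. (b) For $r=2$, $n^*=O(\sqrt{M\Phi})$.*

**Proof:** A panel of side $2n$ supplies the data for Theorem 5. By (1) and Markov's inequality, it is enough to arrange that
$$\tau(n+1,\Delta)\le\frac\epsilon{20}\qquad\text{and}\qquad\frac{3(2^r-1)d\Delta}{(n+1)^r}\le\frac{\epsilon\mu}{20}. \tag{3}$$

(a) Put $\Lambda=\sum_{j=1}^r\binom rj\rho_jn^{r-j}\ge1$. Condition on a fixed cell being positive, and let $N$ count the positives in a fixed slice through it. Suppose that at most $m$ cells of the slice have been listed, including the fixed cell. A further cell that reuses listed indices in exactly the sorts $J$ can be chosen in at most $m^{r-1}n^{r-|J|}$ ways. Given the entities of the listed cells, it is positive with probability at most $\rho_{|J|}$. Expanding $N^m$ one cell at a time gives
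$$\mathbb EN^m\le(m^{r-1}\Lambda)^m .$$
Take $m=\lceil\ln(20r/\epsilon)\rceil$ and $\Delta=\lceil em^{r-1}\Lambda\rceil$. Then $\tau\le re^{-m}\le\epsilon/20$. If $n\ge An_0$ with $A\ge1$, then $d\Lambda/n^r\le2^r\epsilon\mu/A$. So (3) holds for some $A=O_r(L^{r-1})$.

(b) Put $u=L/z$, and take
$$\Delta=\left\lceil4000\left(z+\frac L{\ln(e+u)}\right)\right\rceil,\qquad n=\left\lfloor\sqrt{180M\Delta}\right\rfloor.$$
The second part of (3) holds. For the first,
$$\tau(n+1,\Delta)\le2\Pr[\mathrm{Bin}(n,\rho)\ge\Delta]\le2(e\rho n/\Delta)^\Delta\le2(1331z/\Delta)^{\Delta/2}.$$
Since $\ln t\le\sqrt t$, we have
$$\frac\Delta z\ge\frac{4000}3\cdot\frac{e+u}{\ln(e+u)}\ge1331\sqrt{e+u}.$$
Thus $\tau\le2(e+u)^{-\Delta/4}\le2e^{-1000L}\le\epsilon/20$. ■

**Theorem 7 (Lower bound)** *(a) For every $r$, $n^*\ge n_0/128$. (b) For $r=2$ and $\rho\ge8\mu$, $n^*=\Omega(\sqrt{M\Phi})$.*

We prove (a) here. Part (b) needs the example of Section 4 and is proved in Section 4.3.

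**Proof of (a):** Suppose $n\le n_0/128$, so that $n^j\le\rho_jM/128$ for some $j$. Let the entities $(s_i,t_i)$ be uniform on $[0,1)^2$, and set
$$u=s_1+\dots+s_j\bmod1,\qquad v=t_1+\dots+t_r\bmod1.$$
Put $p=\min\{\rho_j,1/2\}$ and $w=\mu/p\le1$. Choose disjoint intervals $U_1,\dots,U_d\subseteq[0,w)$ of length $a=8\epsilon w/d$.

For $\theta\in\{0,1\}^d$, let $c_\theta=1$ exactly when $u<w$ and $v$ lies in a certain interval of length $p$. The interval is $[1/2,1/2+p)$ if $u\in U_i$ for some $i$ with $\theta_i=1$, and is $[0,p)$ otherwise. These $2^d$ targets have base rate $\mu$. Fixing fewer than $j$ entities leaves $(u,v)$ uniform. Fixing fewer than $r$ leaves $v$ uniform and independent of $u$. So every target gives a $(\mu,\rho)$-instance.

Choose $\theta$ uniformly. The panel has at most $n^j$ values of $u$, so it meets each $U_i$ with probability at most $n^ja\le1/8$. With probability at least $3/4$, it misses at least $d/2$ of the intervals. Flipping the corresponding bits of $\theta$ preserves the panel and changes the target on a set of probability at least $2ap\cdot d/2=8\epsilon\mu$. The learner's error is therefore at least $4\epsilon\mu$ with probability at least $3/8$. By (1), it does not succeed on all instances. ■

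**Recap** For $r=2$ and $\rho\ge8\mu$, the two bounds agree up to a universal constant. They simplify to $\Theta(\sqrt M+\rho M)$ when $z\le\epsilon$ or $z\ge L$. For every fixed $r$, they agree up to a power of $\log(1/\epsilon)$, with no gap in $\mu$ or $d$.

### 3.3 Ordinary Training Methods and Noisy Labels

The learner of Lemma 3 keeps the whole panel and need not be efficient. At a logarithmic cost, we can instead thin any consistent hypothesis. We can also store fewer entities when the panel is larger.

**Theorem 8** *Let $r=2$ and $k\le n$. Let $f\in\mathcal C$ be consistent with a panel of side $n$, and let $h$ be its $(k,\Delta)$-thinning. Then*
$$\mathbb E\,\mathrm{err}(h)\le\mu_0\,\tau(k,\Delta)+O\left(\frac{d\Delta\log2n}{nk}\right).$$
*In particular, there is a constant $A$ such that if $n\ge A\rho M\log2n$ and $n^2\ge AML\log2n$, then $k=\lceil AML\log(2n)/n\rceil$ and a suitable $\Delta$ give success on all $(\mu,\rho)$-instances.*

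**Proof:** We use the double sampling argument of Vapnik and Chervonenkis (1971). Draw a second grid of side $n$. Let $\nu$ be the size of a largest *matching* of errors of $f$ on it, that is, a set of errors no two of which share a slice. Pool the two grids, pair their corresponding entities, and swap each pair independently with probability $1/2$.

By Sauer's lemma, $\mathcal C$ has at most $(4n^2+1)^d$ error patterns on the pooled grid. Fix a pattern that, for some outcome of the swaps, has a matching of size $t$ in the second grid. The cells of this matching use distinct pairs in each sort. They therefore land in the training grid independently, each with probability $1/4$. Hence
$$\Pr[\nu\ge t]\le(4n^2+1)^d(3/4)^t,$$
and $\mathbb E\nu=O(d\log2n)$.

By König's theorem, $\nu$ slices cover the errors on the second grid. A random subgrid of side $k$ retains each of them with probability $k/n$. So $\mathbb EK\le(k/n)\mathbb E\nu$, and Lemma 4 gives the first claim.

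For the second, take $\Delta=\lceil e^2\rho k+\ln(40/\epsilon)\rceil$. Then $\tau\le2(e\rho k/\Delta)^\Delta\le\epsilon/20$, and the other term is at most $\epsilon\mu/20$ for large $A$. ■

A square-root bound also holds in the agnostic setting. Suppose that, given the entities, each cell $x$ independently receives a label $b$ from an arbitrary conditional distribution $\Pr[b\mid x]$. Write $\mathrm{err}(h)=\Pr[h(x)\ne b]$.

**Theorem 9** *Let $r=2$. There is a learner that uses a noisy panel of side $2n$ and that, for every $c\in\mathcal C$ such that $(D,c)$ is $\rho$-spread and $\Pr[c=1]\le2\mu$, achieves*
$$\mathbb E\,\mathrm{err}(h)\le\mathrm{err}(c)+10\epsilon\mu+O\left(\frac{d(\rho n+L)\log2n}{\epsilon n^2}\right).$$
*Thus $\tilde O(\sqrt{M/\epsilon}+\rho M/\epsilon)$ entities give expected excess error $O(\epsilon\mu)$.*

**Proof:** Take $\Delta=\lceil2e^2\rho n+\ln(2/\epsilon)\rceil$, so that $\tau(2n,\Delta)\le\epsilon$ for $c$. Use a training panel of side $n$. As in thinning, insert the test point at a random position $\sigma$ in a second grid of side $n$, and pool the two grids.

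Each member of $\mathcal C$ yields a *candidate* $E$: its positive cells in the pooled grid, less those in slices where it has more than $\Delta$ positives. Let $S_1(E)$ and $S_2(E)$ be the sums of $1-2b$ over the cells of $E$ in the training grid and in the second grid. Choose a candidate $\hat E$ minimizing $S_1(E)+\epsilon|E|$, breaking ties without reference to $\sigma$. Predict $1$ exactly when $\sigma\in\hat E$. Then
$$\mathbb E\,\mathrm{err}(h)=\Pr[b=1]+\mathbb ES_2(\hat E)/n^2 .$$

For the analysis, label every pooled cell and swap entities as in Theorem 8. The swaps do not change the family of candidates. For fixed $E$, the difference $S_2-S_1$ is a sum of at most $|E|$ centered terms in $[-2,2]$. Each term depends on one row swap and one column swap, and each swap affects at most $2\Delta$ terms. By bipartite edge coloring, the terms split into $2\Delta$ independent families. Hölder's inequality and Hoeffding's lemma, as in Janson (2004), give
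$$\mathbb Ee^{t(S_2-S_1)}\le e^{4\Delta t^2|E|}.$$
Taking $t=\epsilon/(4\Delta)$ and summing over the candidates,
$$\mathbb E\max_E\big(S_2(E)-S_1(E)-\epsilon|E|\big)\le\frac{4\Delta d}\epsilon\ln(4n^2+1).$$
The candidate $E_c$ obtained from $c$ satisfies $\mathbb E|E_c|\le8\mu n^2$ and $\mathbb ES_1(E_c)\le n^2(\mathrm{err}(c)-\Pr[b=1]+2\epsilon\mu)$. The claim follows from the minimality of $\hat E$. ■

## 4 Using Few Entities Can Require a Large Model

### 4.1 The Example

Let $r=2$, and take $V=\lceil1/\mu\rceil$ names. A *record* $y\in[V]^d$ has a name in each of $d$ fields. A *query* is either a pair $(i,a)\in[d]\times[V]$ or a blank that is negative with every record. For $v\in[V]^d$, define
$$c_v\big((i,a),y\big)=1\iff y_i=a\ \text{ and }\ a\ne v_i .$$
Equal names match, apart from one excepted name in each field. Call this class $\mathcal N$.

A shattered set can contain only pairs with $y_i=a$. It cannot contain two such pairs in the same field: with equal names they have equal labels, and with different names they cannot both be negative. So $\mathcal N$ has VC-dimension at most $d$.

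**Theorem 10** *Let $\rho\ge8\mu$ and $\rho M\le n\le M/20000$. Suppose a learner for $\mathcal N$ succeeds on all $(\mu,\rho)$-instances from a panel of side $n$.*

*(a) Its output cannot always be a majority vote, with nonnegative weights, of members of $\mathcal N$. In particular, the learner is not proper.*

*(b) If its output always lies in a fixed set of $2^s$ classifiers, then*
$$n\,(s+d\log_2V)\ge\frac{dM}{6000}.$$

Take $\rho=8\mu$ and let $\mu$ tend to zero. Since a learner can ignore entities, part (a) shows that majority votes need $\Omega(M)$ entities. By Corollary 6, $O(\sqrt M)$ suffice for an unrestricted learner.

Part (b) is tight up to logarithmic factors whenever $n$ also meets the conditions of Theorem 8. The classifier of that theorem is specified by $f$, the stored entities, and $\sigma$. For $\mathcal N$, this takes
$$O(kd\log V)=O\left(\frac{dM}n\,L\,\log(2n)\log\frac1\mu\right)\text{ bits.}$$

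### 4.2 A Successful Classifier Must Remember the Common Names

We use one family of distributions for both Theorem 10 and Theorem 7(b). Let $\rho\ge8\mu$, $0<\gamma\le1/2$, and $\rho M\le n\le\gamma M/2049$. Set
$$\ell=\left\lceil\frac{2048n}{\gamma\rho M}\right\rceil,\qquad q=\left\lceil\frac1{\rho\ell}\right\rceil,\qquad w=2\mu q\ell,\qquad\alpha=\frac{32\epsilon w}{\gamma\ell}.$$
Then $\rho\ell\le2049n/(\gamma M)\le1$, so $1/\rho\le q\ell\le2/\rho$. It follows that
$$w\le\frac{4\mu}\rho\le\frac12,\qquad\alpha\le\frac12,\qquad\frac{n\alpha}d\le\frac1{16},\qquad q\ge\frac{\gamma M}{2049n},\qquad q(\ell+1)\le V. \tag{4}$$

Fix $q$ disjoint groups of $\ell+1$ names. For each field $i$ and group $j$, choose a uniform name $\theta_{ij}$ from the group. We call it *common* in field $i$, and call the other $\ell$ names *rare*. Also choose a uniform $t_i\in[q]$ for each field. All these choices are independent. They determine an instance as follows.

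- The target is $c_v$, with $v_i=\theta_{i,t_i}$.
- The fields of a record are independent. Each picks a uniform group, and then takes its common name with probability $\gamma$ and a uniform rare name from it otherwise.
- A query picks a uniform field $i$. With probability $\alpha$ it is the *special* query $(i,v_i)$. With probability $w$ it asks for a uniform rare name of that field. Otherwise it is blank.

The base rate is $w(1-\gamma)/(q\ell)=2\mu(1-\gamma)\in[\mu,2\mu]$. Each entity in the support is positive with at most a $1/(q\ell)\le\rho$ fraction of its partners. So this is a $(\mu,\rho)$-instance.

Let $h$ be the learner's output, and draw one more record $y$. We say that $h$ *rejects* the name $a$ in field $i$ if it outputs $0$ on the query $(i,a)$ paired with the record obtained from $y$ by setting $y_i=a$. Otherwise $h$ *accepts* the name. Mutual information is measured in nats.

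**Lemma 11** *Suppose the learner succeeds on all these instances from a panel of side $n$. For uniform $(i,j)$, the name $\theta_{ij}$ is rejected in field $i$ with probability at least $0.775$. Moreover,*
$$I(\theta;h,y)\ge\frac{dq}4\ln\frac1\beta,\qquad\text{where }\beta=16\epsilon+\frac1{\ell+1}\le\frac18 .$$

**Proof:** Let $A_{ij}$ be the probability over $y$ that $\theta_{ij}$ is accepted in field $i$. This is a function of $h$ and $\theta$. Since the fields of a record are independent, the special queries alone give
$$FP(h)\ge\frac{\alpha\gamma}q\cdot\frac1d\sum_iA_{i,t_i}=64\epsilon\mu\cdot\frac1d\sum_iA_{i,t_i}.$$
With probability at least $9/10$, (1) gives $FP(h)\le4\epsilon\mu$. Hence the average of $\mathbb EA_{i,t_i}$ over $i$ is at most $1/16+1/10$.

By (4), the special query of field $i$ is absent from the panel with probability at least $15/16$. Conditioned on its absence, $t_i$ is uniform and independent of $(h,\theta)$, because no other entity or label depends on $t_i$. Therefore
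$$\frac1q\sum_j\mathbb EA_{ij}\le\mathbb EA_{i,t_i}+\frac1{16}.$$
A uniformly chosen common name is thus accepted with probability at most $0.225$. This proves the first claim.

The recall of $h$ equals its average acceptance probability over the rare names. By Markov's inequality, more than $16\epsilon\ell$ rare names of group $j$ are rejected in field $i$ with probability at most $1/16+1/10$. So the following event has probability at least $0.6$: in field $i$, the name $\theta_{ij}$ is rejected, and at most $1+16\epsilon\ell$ names of group $j$ are rejected.

If $\theta_{ij}$ were independent of $(h,y)$, this event would have probability at most $\beta$. The data processing inequality for relative entropy gives
$$\frac1{dq}\sum_{i,j}I(\theta_{ij};h,y)\ge0.6\ln\frac1\beta-\ln2\ge\frac14\ln\frac1\beta .$$
Since the $\theta_{ij}$ are independent, $I(\theta;h,y)\ge\sum_{i,j}I(\theta_{ij};h,y)$. ■

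**Proof of Theorem 10:** Take $\gamma=1/2$. By (4), $q\ge M/(4098n)\ge4$.

A majority vote rejects $a$ in field $i$ only if the voters with $v_i=a$ hold at least half the weight. It therefore rejects at most two names per field, and so at most half of the common names. This contradicts Lemma 11 and proves (a).

For (b), the entropy of $(h,y)$ is at most $(s+d\log_2V)\ln2$. By Lemma 11,
$$s+d\log_2V\ge\frac{3dq}4\ge\frac{dM}{6000n}.\qquad■$$

### 4.3 The Transitional Range

Lemma 11 says how much information a classifier must hold. Comparing this with the information available in the panel completes the sample complexity bound.

**Proof of Theorem 7(b):** Part (a) gives $n^*\ge\max\{\sqrt M,\rho M\}/128$. It remains to show that
$$(n^*)^2=\Omega\big(ML/\ln(e+L/z)\big).$$
We may assume that $\epsilon$ is below a small universal constant, since otherwise $L=O(1)$.

Put $n=\max\{n^*,\lceil\rho M\rceil\}\le128n^*$. Some learner for $\mathcal N$ succeeds from a panel of side $n$. We may assume that $n\le\sqrt{ML}$, since otherwise we are done.

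Take $\gamma=\epsilon^{1/4}$. As $M\ge1/\epsilon$, we have $n\le M\sqrt{\epsilon L}\le\gamma M/2049$, so Section 4.2 applies. Writing $\kappa=\gamma(\ell+1)$, we have
$$2048\le\kappa\le\frac{2050n}{\rho M}\le2050\sqrt{L/z}.$$
Also $\beta\le17\gamma$, so Lemma 11 gives $I(\theta;h,y)\ge dqL/20$ for small $\epsilon$.

For an upper bound, reveal $t$, which is independent of $\theta$, and flag the special queries. The records and flagged queries determine all labels, and they are independent given $(\theta,t)$. Compare each with the law in which the name is replaced by a uniform name from its group. Given $t$, this reference law does not depend on $\theta$. The mutual information is therefore at most the sum of the relative entropies to the reference laws.

One field of a record contributes
$$\gamma\ln\kappa+(1-\gamma)\ln\frac{1-\gamma}{1-1/(\ell+1)}\le\gamma\ln\kappa .$$
One flagged query contributes
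$$\alpha\ln(\ell+1)+w\ln(1+1/\ell)\le\alpha(\ln\kappa+L/4)+\gamma .$$
There are $n$ queries and $n+1$ records, including $y$. Using (4),
$$\frac{dqL}{20}\le(n+1)d\gamma\ln\kappa+\frac d{16}\left(\ln\kappa+\frac L4\right)+n\gamma .$$
Here $q\ge1$, $\ln\kappa\ge1$, and $n\gamma\ge8\gamma/\epsilon\ge1$. It follows that $qL/30\le4n\gamma\ln\kappa$. Substituting $q\ge\gamma M/(2049n)$ gives $n^2=\Omega(ML/\ln\kappa)$. Finally, $\ln\kappa=O(\ln(e+L/z))$. ■

## 5 Conclusions: Consequences for Practice

The price of imbalance depends on what is counted. In the worst case, a panel still needs on the order of $d/(\mu\epsilon)$ labels. When the positives are evenly spread and sufficiently rare, those labels can come from about $\sqrt{d/(\mu\epsilon)}$ entities. If entities are expensive and comparisons are cheap, this favors testing them all against one another.

Such data can call for a correction that independent examples do not. A model may fit the panel perfectly and still fire indiscriminately on a few unseen entities. In our example, no majority vote over the class repairs this, however the data is resampled to train the voters. Limiting the number of alarms per entity against a stored reference set does repair it, and Theorem 8 bounds the size of that set.

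Finally, a short description of the target does not guarantee that a small model can be learned from the data at hand. The target in our example has only $d$ exceptions. The learner cannot tell which they are, so it must remember most of the names that could be costly exceptions.

## 6 Future Work

For $r\ge3$, our bounds differ by a factor of $O_r(\log^{r-1}(1/\epsilon))$. The case $r=2$ shows that some such factor can be necessary. We have not determined the optimal dependence on the confidence, and we have no matching lower bound for Theorem 9.

Our lower bound on model size concerns one class. It would be useful to know whether it holds for halfspaces or for thresholds of learned distances. It would also be useful to choose $\Delta$ from the data without losing the optimal rate.
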